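# SUBGROUP IDENTIFICATION THROUGH HETEROSCEDASTICITY IN LOCATION-SCALE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust subgroup analysis seeks the number of latent subgroups and their intercepts without specifying the error distribution. A median restriction alone cannot determine them, because the subgroups can be absorbed into the error. We show that heteroscedasticity supplies the missing information. Each subgroup is given its own unknown error law, scale function and membership probability, the last two depending on continuous covariates. Suppose that the scale functions are analytic, the errors have smooth densities and unique medians, and the membership probabilities are bounded away from zero. Then the model is identified among such models with no more subgroups if and only if at most one subgroup is homoscedastic. No symmetry, moment or separation condition is needed. If no linear combination of two scale functions is a nonzero constant, identification extends to all error laws with a unique median outside an explicit family of splines. A minimum distance estimator over compact sets of coefficients and scale functions is then consistent, including for the number of subgroups. When the subgroups share a non-affine, log-linear scale function, a refinement estimates the intercepts and slopes at the root-$n$ rate, under further error conditions that the Cauchy law satisfies.

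**Key words and phrases:** Finite mixture, heteroscedasticity, identifiability, median regression, minimum distance, subgroup analysis.

## 1. Introduction

A population may contain subgroups whose responses differ even at the same covariate values. Normal mixtures describe such subgroups conveniently, but they can mistake skewness or heavy tails for additional components. Ma and Huang (2017) avoided a mixture likelihood by fusing subject-specific intercepts with a concave penalty. Zhang, Wang and Zhu (2019) combined this penalty with median regression to accommodate heavy-tailed and heteroscedastic errors. They showed that the estimator based on the true labels is a local minimizer of their criterion with high probability.

A more basic question remains: when the error distribution is unknown, does the law of the data determine the subgroups? Under a median restriction alone, it does not. If the labels and errors are independent of the covariates, then the intercept plus the error, recentered at its median, is again an admissible error. The same data then follow a model with one subgroup.

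In this paper, we show that heteroscedasticity removes this ambiguity. We observe $(\mathbf x_i,y_i)$ from independent and identically distributed triples $(\mathbf x_i,k_i,y_i)$ with

$$y_i=\alpha_{k_i}+\mathbf x_i^T\boldsymbol\beta+\sigma_{k_i}(\mathbf x_i)\epsilon_i,\qquad i=1,\ldots,n. \tag{1.1}$$

The intercepts $\alpha_1,\ldots,\alpha_{K_0}$ are distinct, and $P(k_i=k\mid\mathbf x_i)=\pi_k(\mathbf x_i)$. Given $\mathbf x_i$ and $k_i=k$, the error $\epsilon_i$ has a law $F_k$ with median zero. The number $K_0$, the coefficients, the measurable functions $\pi_k$, the positive functions $\sigma_k$ and the laws $F_k$ are all unknown. Throughout, $p$ is fixed, and $\mathbf x_i$ takes values in a bounded, connected, open set $\mathcal X\subset\mathbb R^p$, on which it has a positive density.

Existing identification results for mixtures rely on other sources of information. Huang, Li and Wang (2013) allowed nonparametric means, variances and weights, with normal errors. Oh, Lachos and Seo (2026) used a class of normal scale mixtures. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) assumed a common symmetric error law. Hunter and Young (2012) used a common law and non-parallel lines, and Aragam and Yang (2023) required a covariate value at which the components are separated. When only the weights vary with the covariates, the components are in general only partially identified (Henry, Kitamura and Salanié (2014)).

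The closest work is Kitamura and Laage (2018), who identified mixtures of regressions with unknown component-specific error laws. Their errors are independent of the covariate used for identification, and their regression functions must be non-parallel. As their Remark 3.7 notes, this approach loses its force for parallel regression functions, which is the case in (1.1). Heteroscedasticity has been used to identify simultaneous equations through second moments (Rigobon (2003); Lewbel (2012)). With a known common scale function and constant weights, (1.1) is also a random coefficient regression; see Beran and Hall (1992). These arguments do not cover unknown, subgroup-specific scale functions and error laws.

We make four contributions.

First, for analytic scale functions, smooth error densities with unique medians, and weights bounded away from zero, we prove that (1.1) is identified among such models with at most $K_0$ subgroups exactly when at most one subgroup is homoscedastic. The errors may be skewed, multimodal and without moments, and the subgroups may overlap to any degree.

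Second, we derive this from a theorem for arbitrary analytic regression and scale functions, which also covers subgroup-specific slopes. Under a linear independence condition on these functions, the theorem allows every error law with a unique median, apart from a family of splines.

Third, under that condition and with compact sets of coefficients and scale functions, we estimate the number of subgroups and all components consistently.

Lastly, for a common non-affine, log-linear scale function, we obtain asymptotically normal estimators of the intercepts and slopes. This needs no model for the membership probabilities. The additional requirements on the errors are a fractional moment and a characteristic function that is continuously differentiable away from zero.

Our asymptotic results hold for each fixed model. They are not uniform as the heteroscedasticity vanishes, and we make no claims about efficiency or computational cost.

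Section 2 defines the estimators, Section 3 states the conditions and results, and Section 4 gives examples. All proofs appear in the Supplementary Materials at the end of the paper.

## 2. Proposed Method

### 2.1. Minimum distance estimator

Fix $A>0$ and a class $\Sigma$ of positive real analytic functions on $\mathcal X$. We require that no two members of $\Sigma$ be proportional, and that their logarithms be bounded and form a compact set in the supremum norm. The class may be infinite-dimensional. For example, $\log\sigma$ may range over the real functions that vanish at a given point and extend holomorphically, with a given bound, to a given complex neighborhood of $\overline{\mathcal X}$.

A *candidate of order $K$* consists of

- coefficients with $|\alpha_k|\le A$ and $\|\boldsymbol\beta\|\le A$;
- functions $\sigma_k\in\Sigma$ and arbitrary laws $F_k$ with median zero;
- a probability vector $(\pi_{i1},\ldots,\pi_{iK})$ for each subject.

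The candidate assigns to subgroup $k$ the measure on $\mathbb R^{p+1}$ with distribution function

$$Q_k(\mathbf s,t)=\frac1n\sum_{i=1}^n\pi_{ik}I(\mathbf x_i\le\mathbf s)\,F_k\!\left\{\frac{t-\alpha_k-\mathbf x_i^T\boldsymbol\beta}{\sigma_k(\mathbf x_i)}\right\}.$$

Let $H_n$ be the empirical distribution function of the $(\mathbf x_i,y_i)$. We measure fit by

$$D_n=\sup_{\mathbf s,t}\Big|H_n(\mathbf s,t)-\sum_{k=1}^KQ_k(\mathbf s,t)\Big|, \tag{2.1}$$

the conditional Kolmogorov distance of Andrews (1997).

**Choice of the number of subgroups.** Let $\phi_n\to0$ with $n^{1/2}\phi_n\to\infty$. Following the neighborhood principle of Donoho (1988), let $\widehat K$ be the smallest order of a candidate with $D_n\le\phi_n$. The estimator is any such candidate of order $\widehat K$, labeled by increasing intercept and chosen measurably. We mark its components with hats.

**Membership.** Partition $\mathbb R^{p+1}$ into half-open dyadic cubes of side $2^{-r}$. A subject with $(\mathbf x,y)$ in the cube $C$ is assigned to a subgroup that maximizes $\widehat Q_k(C)$.

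### 2.2. Refinement under a common scale function

Suppose that $\sigma_k(\mathbf x)=\sigma(\mathbf x;\boldsymbol\eta)=\exp\{\boldsymbol\eta^T\mathbf h(\mathbf x)\}$ for every $k$, where $\mathbf h$ is known. Subgroup-specific constant factors are absorbed into the $F_k$. If $\varphi_k$ is the characteristic function of $F_k$, then

$$E\Big[\exp\Big\{\frac{\mathrm it(y-\mathbf x^T\boldsymbol\beta)}{\sigma(\mathbf x;\boldsymbol\eta)}\Big\}\,\Big|\,\mathbf x\Big]=\sum_{k=1}^{K_0}\pi_k(\mathbf x)\varphi_k(t)\exp\Big\{\frac{\mathrm it\alpha_k}{\sigma(\mathbf x;\boldsymbol\eta)}\Big\}. \tag{2.2}$$

The intercepts thus determine frequencies in the variable $1/\sigma$, while the error laws affect only the amplitudes.

**Estimating equations.** Draw $t_1,t_2,\ldots$ independently from the standard exponential law, independently of the data, and hold them fixed. Choose integers $M$ and $L$, and take $K=\widehat K$. Let $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\eta,\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_K)$, where $\boldsymbol\zeta_k\in\mathbb C^M=\mathbb R^{2M}$, and put

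$$\mathbf z=\big(e^{\mathrm it_j(y-\mathbf x^T\boldsymbol\beta)/\sigma(\mathbf x;\boldsymbol\eta)}\big)_{j\le M},\qquad \mathbf v_k=\big(\zeta_{kj}e^{\mathrm it_j\alpha_k/\sigma(\mathbf x;\boldsymbol\eta)}\big)_{j\le M}.$$

The true value $\boldsymbol\theta_0$ has $\boldsymbol\zeta_{0k}=(\varphi_k(t_j))_{j\le M}/\rho_k$, where $\rho_k$ is the Euclidean norm of the numerator.

Write $\mathbf z\wedge\mathbf v_1\wedge\cdots\wedge\mathbf v_K$ for the vector of minors of order $K+1$ of the real matrix $(\mathbf z,\mathbf v_1,\ldots,\mathbf v_K)$. By (2.2), it has conditional mean zero at $\boldsymbol\theta_0$, whatever the functions $\pi_k$. Let $\Psi(\mathbf x,y;\boldsymbol\theta)$ list the products of these minors with all monomials in $\mathbf x$ of degree at most $L$, followed by the $K$ numbers $\|\boldsymbol\zeta_k\|^2-1$. Let $\overline\Psi_n(\boldsymbol\theta)$ be its sample average.

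**Initial values and final estimator.** Section 2.1 gives an initial value $\widehat{\boldsymbol\theta}$, with $\widehat{\boldsymbol\eta}$ read from $\widehat\sigma_1$ and $\widehat{\boldsymbol\zeta}_k$ computed from $\widehat F_k$. Let $\check{\boldsymbol\theta}$ be a point of $\{\boldsymbol\theta:\|\overline\Psi_n(\boldsymbol\theta)\|\le n^{-1/3}\}$ nearest to $\widehat{\boldsymbol\theta}$. The refined estimator $\boldsymbol\theta^*$ minimizes $\|\overline\Psi_n\|$ over the closed ball of radius $n^{-1/4}$ around $\check{\boldsymbol\theta}$. If any of the sets used in this section is empty, the estimators are defined arbitrarily.

## 3. Identifiability and Asymptotic Properties

We study identification in a model larger than (1.1). A *representation of order $K$* of the conditional law $P_{\mathbf x}$ of $y$ is a collection $(\pi_k,m_k,\sigma_k,F_k)_{k\le K}$ such that

$$P_{\mathbf x}(-\infty,t]=\sum_{k=1}^K\pi_k(\mathbf x)F_k\Big\{\frac{t-m_k(\mathbf x)}{\sigma_k(\mathbf x)}\Big\}\quad\text{for almost every }\mathbf x\text{ and all }t. \tag{3.1}$$

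Here $\sigma_k>0$, zero is a median of $F_k$, and the $\pi_k\ge0$ are measurable, sum to one, and have positive integrals. Two representations *coincide* if, after relabeling, $\pi_k'=\pi_k$ almost everywhere, $m_k'=m_k$, $\sigma_k'=b_k\sigma_k$ and $F_k'(u)=F_k(b_ku)$, for constants $b_k>0$. A subgroup can always be split into copies of itself, so the number of subgroups means the smallest possible order.

Subgroups $k$ and $l$ are *locked* if both $\sigma_k/\sigma_l$ and $(m_k-m_l)/\sigma_k$ are constant.

A *power sum* is a finite complex linear combination of functions $t^\gamma(\log t)^d$ on $(0,\infty)$, with $\gamma\in\mathbb C$ and $d\in\{0,1,\ldots\}$. A finite signed measure $\mu$ on $\mathbb R$ is a *generalized spline* if

$$\widehat\mu(t):=\int e^{\mathrm itu}\,d\mu(u)=\sum_{z\in E}e^{\mathrm izt}S_z(t),\qquad t>0, \tag{3.2}$$

for a finite set $E\subset\mathbb R$ and power sums $S_z$. The following conditions will be used.

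C1. The functions $m_k$ and $\sigma_k$ are real analytic on $\mathcal X$.

C2. For each $k$, zero is the only median of $F_k$, and $F_k$ is not a generalized spline.

C3. No two subgroups are locked.

C4. For $k\ne l$, the function $m_k-m_l$ is not a linear combination of $\sigma_k$ and $\sigma_l$.

C5. (i) All scale functions equal $\sigma(\cdot;\boldsymbol\eta_0)$, which is not affine in $\mathbf x$, and $\Sigma=\{\sigma(\cdot;\boldsymbol\eta):\|\boldsymbol\eta\|\le A\}$. The coordinates of $\mathbf h$ are bounded and analytic, and together with the constant 1 they are linearly independent. (ii) Each $F_k$ has a finite absolute moment of some positive order, and $\varphi_k$ is continuously differentiable on $(0,\infty)$.

The laws excluded as splines in C2 include the uniform, triangular and finitely supported laws. No law with a $C^\infty$ density is a generalized spline (Lemma 3 below). Nor are the Laplace, exponential and gamma laws: their characteristic functions blow up at a nonzero imaginary point, whereas the right side of (3.2) extends analytically to $\mathbb C\setminus(-\infty,0]$.

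Condition C4 implies C3. In model (1.1), C3 says that at most one $\sigma_k$ is constant, and C4 says that no linear combination of two scale functions is a nonzero constant. Both hold when the subgroups share a nonconstant scale function. Condition C5(ii) holds for every law with a finite mean and for every stable law.

Our main result is the following. The competing representation in it need not satisfy C2–C4.

**Theorem 1.** *Suppose that the true representation has order $K_0$ and satisfies* C1–C3. *Consider any representation of order $K$ that satisfies* C1.

*(a) We have $K\ge K_0$.*

*(b) Suppose that $K=K_0$. If the true representation satisfies* C4, *or if all error laws in both representations have $C^\infty$ densities, then the two representations coincide.*

For subgroups that differ in their intercepts, this gives an exact criterion.

**Corollary 1.** *Let $\mathcal M$ be the class of models* (1.1) *with analytic scale functions, membership probabilities bounded away from zero, and error laws with $C^\infty$ densities and unique medians. Fix a member of $\mathcal M$ with $K_0$ subgroups. It coincides with every member of $\mathcal M$ that has at most $K_0$ subgroups and the same conditional laws if and only if at most one of its scale functions is constant.*

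The proof of Theorem 1 treats the difference of two representations as a functional equation in the unknown error laws. Its solutions can have only finitely many singularities, each of power type. Once these are subtracted, what remains has a rapidly decreasing Fourier transform. A doubling inequality shows that no nonzero solution can decrease so fast. Here *rapidly decreasing* means $O(t^{-N})$ as $t\to\infty$, for every $N$.

The doubling inequality needs only one derivative of the scale functions, so the phenomenon does not rest on analytic continuation.

**Theorem 2.** *Consider two models* (1.1) *with the same conditional laws, of orders $K_0$ and $K$. Suppose that both have continuously differentiable scale functions and rapidly decreasing error characteristic functions. In the first model, suppose that the error medians are unique, that at most one of the gradients $\nabla\sigma_k(\mathbf x_0)$ vanishes at some point $\mathbf x_0$, and that every $\pi_k$ is positive near $\mathbf x_0$. Then $K\ge K_0$. If $K=K_0$, then after relabeling the models have the same intercepts and slopes, and the same error laws up to scale.*

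We now turn to the estimators. Let $P_X$ denote the law of $\mathbf x_i$.

**Theorem 3.** *Suppose that* (1.1) *holds with $|\alpha_k|\le A$, $\|\boldsymbol\beta\|\le A$ and $\sigma_k\in\Sigma$, and that* C2 *and* C4 *hold.*

*(a) We have $P(\widehat K=K_0)\to1$. In probability, $(\widehat{\boldsymbol\alpha},\widehat{\boldsymbol\beta})\to(\boldsymbol\alpha,\boldsymbol\beta)$, $\widehat\sigma_k\to\sigma_k$ uniformly, $\widehat F_k\to F_k$ weakly, and $n^{-1}\sum_i\widehat\pi_{ik}\delta_{\mathbf x_i}\to\pi_kP_X$ weakly.*

*(b) Suppose also that the $F_k$ are continuous, and let $\varepsilon>0$. For every sufficiently large fixed $r$, with probability tending to one, the membership rule of Section 2.1 has a misclassification rate on new subjects within $\varepsilon$ of that of the Bayes rule.*

**Theorem 4.** *Assume the conditions of Theorem 3(a) and* C5. *For almost every sequence $(t_j)$ there is an $M_0$ such that the following holds for each $M\ge M_0$ and all sufficiently large $L$. The Jacobian $\mathbf J$ of $E\Psi(\mathbf x,y;\boldsymbol\theta)$ at $\boldsymbol\theta_0$ has full column rank, and*

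$$n^{1/2}(\boldsymbol\theta^*-\boldsymbol\theta_0)\ \to\ N\{\mathbf 0,(\mathbf J^T\mathbf J)^{-1}\mathbf J^T\boldsymbol\Omega\mathbf J(\mathbf J^T\mathbf J)^{-1}\}$$

*in distribution, where $\boldsymbol\Omega=\operatorname{var}\Psi(\mathbf x,y;\boldsymbol\theta_0)$.*

**Remark 1.** The limit in Theorem 4 holds for any pair $(M,L)$ such that all $\rho_k>0$ and $\mathbf J$ has full column rank. By (S.7) below, difference quotients of $\overline\Psi_n$ at $\widehat{\boldsymbol\theta}$ with step $n^{-1/4}$ give a consistent estimator $\widehat{\mathbf J}$. The matrix $\boldsymbol\Omega$ is estimated by substitution. This yields Wald intervals for any subgroup effect $\alpha_k-\alpha_l$ whose limiting variance is positive.

**Remark 2.** One may choose $(M,L)$ to maximize $2^{-M-L}\min(1,\widehat\rho_1,\ldots,\widehat\rho_{\widehat K},\min_{\|\mathbf a\|=1}\|\widehat{\mathbf J}\mathbf a\|)$. This criterion converges in probability for each pair and is at most $2^{-M-L}$. With probability tending to one, its maximizer therefore lies in a fixed finite set of pairs covered by Remark 1. The root-$n$ rate is thus attained without knowing how large $M$ and $L$ must be.

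## 4. Examples

**Example 1.** In Case 3 of their simulations, Zhang, Wang and Zhu (2019) use the error $\Phi(x_1)\epsilon$ with normal $\epsilon$. Restrict the covariates to a ball and take $h(\mathbf x)=\log\Phi(x_1)$. Then C1–C5 hold. They continue to hold if, for instance, one subgroup has Cauchy errors and another has median-centered exponential errors. Their Cases 1 and 2 have constant scale. In such designs, with weights bounded away from zero, Corollary 1 shows that the intercepts are not identified once the error laws may differ between subgroups.

**Example 2.** The exclusion of splines cannot be dropped. Let $x\in(1,2)$, and write $U[a,b]$ for the uniform law. Then

$$\tfrac12U[-1-x,-1+x]+\tfrac12U[1-x,1+x]=\tfrac{x+1}{2x}U[-1-x,1+x]+\tfrac{x-1}{2x}U[1-x,x-1].$$

The left side has intercepts $\pm1$ and the common scale function $x$, so it satisfies C1, C3 and C4. On the right side, both subgroups have median zero.

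**Example 3.** Theorem 1(b) can fail if neither of its two alternatives holds. For $x\in(0,2)$, take $(m_k,\sigma_k)=(0,x)$, $(2,2-x)$ and $(2-x,2)$. Write $N$ for the standard normal law and $U=U[-1,1]$. We have

$$\tfrac x2U[-x,x]+\tfrac{2-x}2U[x,4-x]=U[-x,4-x].$$

Hence the weights $(x/4,(2-x)/4,1/2)$ with all error laws $(N+U)/2$ give the same mixture as the weights $(x/8,(2-x)/8,3/4)$ with error laws $N$, $N$ and $(N+2U)/3$. Both representations satisfy C1–C3.

## Supplementary Materials

### S1. Notation and three lemmas

We write $x$ for $\mathbf x$. A *motion* is a family of affine maps $g_x(u)=m(x)+\sigma(x)u$ with $\sigma>0$, and $g_x\mu$ denotes the image of a measure $\mu$. Two motions are locked when $g_x^{-1}\circ g_x'$ does not depend on $x$. This is an equivalence relation, and we refer to its *classes*.

The *curves* of a motion are the functions $x\mapsto g_x(z)$, for $z\in\mathbb R$. Locked motions have the same curves. Two different classes share at most one curve, since an affine map is determined by its values at two points.

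We use two elementary facts. A nonconstant analytic function on $\mathcal X$ has null level sets and an almost everywhere nonzero gradient. A rapidly decreasing power sum is zero, because the dominant terms of a nonzero power sum equal $t^a(\log t)^d$ times a nonzero trigonometric sum in $\log t$.

**Lemma 1.** *Let $B$ be a bounded open set. Let $c_1,\ldots,c_N$ be bounded measurable real functions on $B$, and let $\psi_1,\ldots,\psi_N$ be bounded real $C^1$ functions on $B$. Suppose that any two $\psi_j$ are equal or have different gradients almost everywhere, and that the $c_j$ with a common $\psi_j$ are linearly independent in $L^2(B)$. Then the Gram matrix of the functions $c_je^{\mathrm it\psi_j}$ has a positive definite limit as $t\to\infty$. It is singular for at most countably many real $t$.*

*Proof.* If $\psi_j\ne\psi_l$, then $\psi_j-\psi_l$ is locally a coordinate function on an open set of full measure. It therefore maps $c_jc_l\,dx$ to an absolutely continuous measure, and the corresponding entry tends to zero by the Riemann–Lebesgue lemma. The other entries are constant and form positive definite diagonal blocks. The determinant extends to an entire function of $t$, which is consequently not identically zero. ∎

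We say that motions $g_j=(m_j,\sigma_j)$ with bounded measurable real coefficients $c_j$ are in *normal form* on a ball $B$ if the motions are $C^1$ near $\overline B$ and the following hold on $B$.

N1. For any $j,l$, either $\sigma_j=\sigma_l$, or $\nabla(\sigma_j/\sigma_l)\ne0$ almost everywhere.

N2. If $\sigma_j=\sigma_l$, then either $m_j=m_l$, or $\nabla\{(m_j-m_l)/\sigma_j\}\ne0$ almost everywhere.

N3. The coefficients attached to the same motion are linearly independent, modulo null sets, on every ball in $B$.

**Lemma 2.** *Let finitely many $(c_j,g_j)$ be in normal form on $B$, and let $f_j:(0,\infty)\to\mathbb C$ be continuous and rapidly decreasing. Suppose that, for almost every $x\in B$,*

$$\sum_jc_j(x)e^{\mathrm itm_j(x)}f_j\{\sigma_j(x)t\}=0\quad\text{for all }t>0. \tag{S.1}$$

*Then every $f_j$ is zero.*

*Proof.* Let $s_1,\ldots,s_R$ be the distinct functions among the $\sigma_j$. We may multiply each $s_r$ by a positive constant if we rescale the arguments of the corresponding $f_j$. We use this freedom to make each $s_r$ the smallest one somewhere.

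By N1, there is a point $x_0\in B$ at which the vectors $b_r=\nabla\log s_r(x_0)$ are distinct. For $\delta>0$, normalize so that $\log s_r(x_0)=\delta\|b_r\|^2/2$. Then

$$\log s_q(x_0-\delta b_r)=\tfrac\delta2\big(\|b_q-b_r\|^2-\|b_r\|^2\big)+o(\delta).$$

Fix $\delta$ so small that, for every $r$, this is uniquely minimized at $q=r$. By continuity, there are balls $B_r\subset B$ and a number $\kappa>1$ such that $s_q\ge\kappa s_r$ on $B_r$ whenever $q\ne r$.

Put $T(t)=\max_j\sup_{u\ge t}|f_j(u)|$. For $x\in B_r$, replace $t$ by $t/s_r(x)$ in (S.1). This gives

$$\Big|\sum_{j:\sigma_j=s_r}c_j(x)e^{\mathrm itm_j(x)/s_r(x)}f_j(t)\Big|\le C\,T(\kappa t)\quad\text{for almost every }x\in B_r. \tag{S.2}$$

By N2 and N3, Lemma 1 applies on $B_r$ with the phases $m_j/s_r$. Taking $L^2(B_r)$ norms in (S.2), we obtain $t_0$ and $C'$ such that $|f_j(t)|\le C'T(\kappa t)$ for all $j$ and all $t\ge t_0$. Since $T$ is nonincreasing,

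$$T(t)\le C'T(\kappa t),\qquad t\ge t_0.$$

Thus $T(t_0)\le C'^{\,\ell}T(\kappa^\ell t_0)$ for every $\ell$, and rapid decrease gives $T(t_0)=0$.

If $T(\kappa t)=0$, then (S.2) and Lemma 1 show that every $f_j$ vanishes on $[t,\infty)$ outside a countable set. By continuity, $T(t)=0$. Repeating this step gives $T(t)=0$ for all $t>0$. ∎

**Lemma 3.** *A generalized spline with a $C^\infty$ density is zero.*

*Proof.* Let $\mu$ satisfy (3.2). Let $\omega$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. The $r$th derivatives of $\omega$ and $\omega S_z$ are $O(t^{C-r})$, with $C$ independent of $r$. Their inverse Fourier transforms therefore agree with Schwartz functions outside any neighborhood of zero. In particular, the inverse transform $T_z$ of $e^{\mathrm izt}\omega S_z$ has this property outside any neighborhood of $z$.

Now $\sum_zT_z$ is the convolution of $\mu$ with the inverse transform of $\omega$, which is a compactly supported distribution plus a Schwartz function. This convolution is smooth. Hence each $T_z$ is smooth at $z$ as well, and so is a Schwartz function. Each $S_z$ is then rapidly decreasing, and thus zero. A real measure whose transform vanishes on $(0,\infty)$ is zero. ∎

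### S2. Linear relations among moving measures

**Proposition 1.** *Let $g_1,\ldots,g_N$ be analytic motions on $\mathcal X$, let $\mu_j$ be finite signed measures, and let $c_j$ be measurable real functions. Suppose that*

$$\sum_{j=1}^Nc_j(x)\,g_{j,x}\mu_j=0\quad\text{for almost every }x. \tag{S.3}$$

*Then, for each class $I$ and almost every $x$, the class sum $\sum_{j\in I}c_j(x)g_{j,x}\mu_j$ is a generalized spline. It is zero if all $\mu_j$, $j\in I$, have $C^\infty$ densities, or if $I$ shares no curve with another class.*

The elimination in Step 4 below adapts Abel's method of differentiating a functional equation, which is familiar in web geometry; see Pereira and Pirio (2015).

*Proof.* **Step 1: reduction to analytic coefficients.** For $a\in\mathbb R$, let

$$G_j(a,x)=\int\exp[-\{m_j(x)+\sigma_j(x)u-a\}^2]\,d\mu_j(u).$$

This function is analytic in $x$. Indeed, on a small complex neighborhood of any point, $\operatorname{Re}\sigma_j^2$ is bounded below by a positive constant, so the integrand is holomorphic and bounded uniformly in $u$. Gaussian convolution is injective. Hence a vector $c$ gives a relation (S.3) at $x$ exactly when $\sum_jc_jG_j(a,x)=0$ for all $a$.

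Let $r$ be the largest rank, over $x$, of the matrix $\{G_j(a,x)\}$ with rows indexed by $a$. The case $r=0$ is trivial. Otherwise, choose a minor $\Delta(x)$ of order $r$ that is not identically zero. Where $\Delta(x)\ne0$, the chosen rows span the row space. Cramer's rule, with denominators cleared, gives $N-r$ analytic vectors that form a basis of the kernel wherever $\Delta(x)\ne0$.

The set $\{\Delta\ne0\}$ has full measure. By continuity, each of these vectors gives a relation at every $x$. The conclusions are linear in $c(x)$, so it suffices to prove them for these vectors. We may therefore assume that the $c_j$ are analytic and that (S.3) holds everywhere.

**Step 2: normal form.** Absorb constant affine maps into the measures, so that locked motions become equal and proportional scale functions become equal. Write $g_I$ for the motion of class $I$. Within each class, expand the coefficients in a basis of their span, and collect the measures accordingly. These changes preserve the class sums and the smoothness of the measures in a class. By analyticity, N1–N3 now hold on every ball with closure in $\mathcal X$.

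Let $E_I$ be the set of points near which some $\mu_j$, $j\in I$, fails to have a $C^\infty$ density. We shall prove two claims.

(i) For $z\in E_I$, the curve $x\mapsto g_{I,x}(z)$ is shared with another class. In particular, $E_I$ is finite.

(ii) Each $\mu_j$, $j\in I$, satisfies (3.2) with $E=E_I$.

Generalized splines form a vector space that is invariant under increasing affine maps, so (ii) gives the first conclusion. In either of the two special cases, $E_I$ is empty, and (ii) gives $\mu_j=0$.

**Step 3: smoothness away from shared curves.** Fix $I$. For $l\notin I$, write

$$H_l(x,u)=g_{I,x}^{-1}\{g_{l,x}(u)\}=a_l(x)+b_l(x)u.$$

The functions $a_l$ and $b_l>0$ are not both constant. Let $z_0$ be either $\infty$ or a real number whose curve is not shared with another class. A neighborhood of $\infty$ means a set $\{|z|>R\}$.

We show that there are an open neighborhood $Z$ of $z_0$, a ball $B$, and a directional derivative $\partial$ in $x$, such that $q_l=\partial H_l$ satisfies

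$$|q_l|\ge c>0,\qquad|\partial^sq_l|\le C_s|q_l|\quad(s\ge1) \tag{S.4}$$

on $\{(x,u):x\in B,\ H_l(x,u)\in Z\}$, for every $l\notin I$.

If $z_0$ is finite, each function $u_l=(z_0-a_l)/b_l$ is nonconstant, since otherwise the curve would be shared. Choose $x_0$ and a direction such that every $\partial u_l(x_0)\ne0$. Differentiating $H_l\{x,u_l(x)\}=z_0$ gives

$$q_l\{x_0,u_l(x_0)\}=-b_l(x_0)\,\partial u_l(x_0)\ne0.$$

Thus (S.4) holds for small $B$ and $Z$.

If $z_0=\infty$, choose $x_0$ and a direction such that $\partial b_l(x_0)\ne0$ when $b_l$ is nonconstant, and $\partial a_l(x_0)\ne0$ when $b_l$ is constant. Take $B$ small and $R$ large. In the first case, $|q_l|$ is comparable to $1+|u|$ on the set in question, and $\partial^sq_l=O(1+|u|)$. In the second case, $q_l$ does not depend on $u$. So (S.4) holds again.

Fix $j\in I$. By N3, there is a $w\in C_c^\infty(B)$ with $\int wc_j\,dx=1$ and $\int wc_l\,dx=0$ for the other $l\in I$. Apply $g_{I,x}^{-1}$ to (S.3) and integrate against $w$. For $f\in C_c^\infty(Z)$ and $r\ge0$, we obtain

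$$\int f^{(r)}d\mu_j=-\sum_{l\notin I}\iint w(x)c_l(x)f^{(r)}\{H_l(x,u)\}\,dx\,d\mu_l(u).$$

For fixed $u$, the integrand is compactly supported in the open set of $x\in B$ with $H_l(x,u)\in Z$. On that set, $f^{(r)}(H_l)=q_l^{-1}\partial\{f^{(r-1)}(H_l)\}$. Integrate by parts $r$ times in $x$. The resulting coefficient of $f(H_l)$ is a polynomial in $\partial^s(wc_l)$, $1/q_l$ and $\partial^sq_l/q_l$. By (S.4), it is bounded uniformly in $u$. Hence

$$\Big|\int f^{(r)}d\mu_j\Big|\le C_r\|f\|_\infty .$$

Every distributional derivative of $\mu_j$ on $Z$ is thus a finite measure. It follows that $\mu_j$ has a $C^\infty$ density on $Z$, all of whose derivatives are integrable. This proves (i), and also controls the tails of $\mu_j$.

**Step 4: the singularities are of power type.** For $z\in E_I$, choose $\chi_z\in C_c^\infty(\mathbb R)$ equal to one near $z$ and to zero near the other points of $E_I$. For $j\in I$, write

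$$\mu_j=\mu_j^0+\sum_{z\in E_I}\mu_{j,z},\qquad\mu_{j,z}=\chi_z\mu_j.$$

By Step 3, $\mu_j^0$ has a smooth density with integrable derivatives, so $\widehat{\mu_j^0}$ is rapidly decreasing. Each $\mu_{j,z}$ has compact support and is smooth away from $z$.

As $I$ and $z\in E_I$ vary, there are finitely many curves $x\mapsto g_{I,x}(z)$. Choose a ball $B$, with closure in $\mathcal X$, on which no two distinct ones meet. Fix one of them, $\lambda$. Let $I_\lambda$ be the set of indices $j$ such that $\lambda(x)\equiv g_{j,x}(z_j)$ for some $z_j\in E_I$, where $I$ is the class of $j$. Put

$$\nu_x=\sum_{j\in I_\lambda}c_j(x)\,g_{j,x}\mu_{j,z_j}.$$

Away from the graph of $\lambda$, each term has a density that is jointly smooth in $(x,y)$. Near that graph, (S.3) expresses $-\nu_x$ as the sum of all the remaining pieces, and each of them is jointly smooth there. So $\nu_x$ has a jointly smooth density on $B\times\mathbb R$, with bounded support in $y$.

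Set $f_j(t)=e^{-\mathrm iz_jt}\,\widehat{\mu_{j,z_j}}(t)$. It follows that

$$R(x,t):=e^{-\mathrm it\lambda(x)}\widehat{\nu_x}(t)=\sum_{j\in I_\lambda}c_j(x)f_j\{\sigma_j(x)t\} \tag{S.5}$$

is rapidly decreasing in $t$, and so are all its partial derivatives.

Let $\Theta=t\,d/dt$. For a multi-index $a$, define a polynomial in $\gamma$ by $\partial_x^a(c_j\sigma_j^\gamma)=p_{a,j}(x,\gamma)\sigma_j^\gamma$. The chain rule gives

$$\partial_x^aR(x,t)=\sum_{j\in I_\lambda}p_{a,j}(x,\Theta)\big[f_j\{\sigma_j(x)t\}\big]. \tag{S.6}$$

Motions with the same scale function and a common curve are locked. Different classes represented in $I_\lambda$ therefore have different scale functions. By N1, N3 and Lemma 1 with phases $\log\sigma_j$, the functions $c_j\sigma_j^{\mathrm i\tau}$, $j\in I_\lambda$, are linearly independent on $B$ for some real $\tau$. They are analytic, so their Taylor series at a point $x_0\in B$ are linearly independent as well.

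We can thus choose $|I_\lambda|$ multi-indices such that the polynomial $W(\gamma)=\det\{p_{a,j}(x_0,\gamma)\}$ is not identically zero. Apply the adjugate of this matrix, whose entries lie in the commutative ring $\mathbb C[\Theta]$, to (S.6) at $x_0$. Since $\Theta$ commutes with dilations, $W(\Theta)f_j$ is rapidly decreasing for each $j\in I_\lambda$.

On smooth rapidly decreasing functions on $(0,\infty)$, the operator $\Theta-\gamma$ has the right inverse

$$f\mapsto-t^\gamma\int_t^\infty s^{-\gamma-1}f(s)\,ds,$$

which preserves smoothness and rapid decrease. Factoring $W$, we find that $f_j$ differs by a rapidly decreasing function from a solution $S_{j,z_j}$ of $W(\Theta)S=0$. Every solution of this Euler equation is a power sum.

By (S.5), the power sum $\sum_{j\in I_\lambda}c_j(x)S_{j,z_j}\{\sigma_j(x)t\}$ is rapidly decreasing. It therefore vanishes for all $x\in B$ and all $t>0$.

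**Step 5: conclusion.** Carry out Step 4 for every curve $\lambda$. For $j\in I$, define

$$f_j^*(t)=\widehat{\mu_j}(t)-\sum_{z\in E_I}e^{\mathrm izt}S_{j,z}(t),\qquad t>0.$$

These functions are continuous and rapidly decreasing. The functions $\widehat{\mu_j}$ satisfy (S.1), by (S.3). The subtracted terms that belong to a curve $\lambda$ contribute $e^{\mathrm it\lambda(x)}$ times the vanishing power sum of Step 4. Hence the $f_j^*$ also satisfy (S.1) on $B$. Lemma 2 gives $f_j^*=0$, which is (ii). ∎

### S3. Proofs of the identification results

**Proof of Theorem 1.** Mark the second representation with primes. Subtract it from the true one and apply Proposition 1. By C3, the true motions lie in different classes.

Suppose that the class of true subgroup $k$ contains no primed motion. Then $\pi_k(x)g_{k,x}F_k$ is a generalized spline for almost every $x$. Since $\pi_k>0$ on a set of positive measure, this contradicts C2. Part (a) follows.

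If $K=K_0$, each class consists of one true motion and one primed motion, and we give them the same label. Condition C4 says exactly that no two of these classes share a curve. Under either alternative in (b), Proposition 1 therefore gives

$$\pi_k(x)\,g_{k,x}F_k=\pi_k'(x)\,g_{k,x}'F_k'\quad\text{for almost every }x.$$

Comparing total masses gives $\pi_k=\pi_k'$ almost everywhere. As the motions are locked, $m_k'=m_k+a_k\sigma_k$ and $\sigma_k'=b_k\sigma_k$ for constants $a_k$ and $b_k>0$. Thus $F_k$ is the image of $F_k'$ under $u\mapsto a_k+b_ku$. Hence $a_k$ is a median of $F_k$, and $a_k=0$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 1 and Lemma 3. For necessity, we transfer mass between components, as in Henry, Kitamura and Salanié (2014).

Suppose that $\sigma_k$ and $\sigma_l$ are both constant. Let $G_k$ and $G_l$ be the distribution functions of $y-x^T\boldsymbol\beta$ in these subgroups. For $0<c<\inf\pi_l$,

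$$\pi_kG_k+\pi_lG_l=(1+c)\pi_k\,\frac{G_k+cG_l}{1+c}+(\pi_l-c\pi_k)G_l .$$

The new weights are bounded away from zero, and the new component has a smooth density. Its medians $a$ solve $G_k(a)-\frac12=c\{\frac12-G_l(a)\}$. Neither $\alpha_k$ nor $\alpha_l$ is a solution, and any solution determines $c$.

The median intervals for different $c$ are therefore disjoint, so all but countably many are single points. They tend to $\alpha_k$ as $c\to0$. For suitable small $c$, we obtain a member of $\mathcal M$ with the same conditional laws and a different set of intercepts. ∎

**Proof of Theorem 2.** Start with a ball around $x_0$ on which all $\pi_k$ are positive and at least $K_0-1$ of the gradients $\nabla\sigma_k$ never vanish. No two subgroups of the first model are locked on any smaller ball.

A $C^1$ function on a ball is either constant or has a nonvanishing gradient on some smaller ball. After finitely many shrinkings, each of the functions $\sigma_j/\sigma_l$ and $(m_j-m_l)/\sigma_j$ formed from the two models is constant or has a nonvanishing gradient. Shrink further until, in each class, the dimension of the span of the weights modulo null sets cannot be lowered by another shrinking.

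The operations of Step 2 now put the difference of the two models in normal form. All the measures have rapidly decreasing transforms. By Lemma 2, every class sum vanishes almost everywhere on the ball.

Since $\pi_k>0$, each class of the first model contains a motion of the second, and $K\ge K_0$. If $K=K_0$, the end of the proof of Theorem 1 shows that the error laws agree up to scale and that $\alpha_k'+x^T\boldsymbol\beta'=\alpha_k+x^T\boldsymbol\beta$ on the ball. The coefficients are therefore equal. ∎

### S4. Proof of Theorem 3

Let $H$ be the distribution function of $(x,y)$. Lower orthants form a Vapnik–Chervonenkis class, so $E\|H_n-H\|_\infty=O(n^{-1/2})$.

Consider the candidate with the true parameters and $\pi_{ik}=\pi_k(x_i)$. For it, $\sum_kQ_k=E(H_n\mid x_1,\ldots,x_n)$, and Jensen's inequality gives $ED_n\le2E\|H_n-H\|_\infty$. Thus $P(\widehat K\le K_0)\to1$, and $\|\sum_k\widehat Q_k-H\|_\infty\to0$ in probability.

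For (a), it now suffices to consider a deterministic sequence of candidates, of orders at most $K_0$, for which $\|\sum_kQ_k-H\|_\infty\to0$. We must show that some subsequence has order $K_0$ and converges to the truth.

Write $\Lambda_k$ for the $x$-marginal of $Q_k$. By compactness, there is a subsequence along which

- the order $K$ is constant and the coefficients converge;
- the scale functions converge uniformly to members $\sigma_k'$ of $\Sigma$;
- the error laws converge weakly to laws $F_k'$ on $[-\infty,\infty]$;
- the $\Lambda_k$ converge weakly on $\overline{\mathcal X}$.

The limits of the $\Lambda_k$ sum to $P_X$. They therefore have the form $\pi_k'P_X$ with $\sum_k\pi_k'=1$, and the weak convergence also holds on $\mathcal X$.

Each $Q_k$ is the image of the product of $\Lambda_k$ and the candidate's $k$th error law under $(x,u)\mapsto(x,g_{k,x}(u))$. By the extended continuous mapping theorem, $Q_k$ converges weakly on $\mathcal X\times[-\infty,\infty]$ to the corresponding image of $\pi_k'P_X\otimes F_k'$. These limits sum to the law of $(x,y)$.

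Consequently, whenever $\pi_k'$ is not almost everywhere zero, $F_k'$ has no mass at $\pm\infty$. Zero is a median of $F_k'$ by the portmanteau theorem. After deleting the null components, we have a representation of order at most $K\le K_0$ that satisfies C1.

By Theorem 1, no component was deleted, $K=K_0$, and this representation coincides with the true one. No two members of $\Sigma$ are proportional, so $\sigma_k'=\sigma_k$ and $F_k'=F_k$. This proves (a).

For (b), let $Q_{0k}(C)=P\{(x_1,y_1)\in C,\ k_1=k\}$. The argument above gives $\widehat Q_k\to Q_{0k}$ weakly in probability. The dyadic cubes are continuity sets, so Scheffé's lemma gives $\sum_C|\widehat Q_k(C)-Q_{0k}(C)|\to0$ in probability for fixed $r$. The misclassification rate therefore converges in probability to $1-\sum_C\max_kQ_{0k}(C)$. By martingale convergence, as $r\to\infty$ this tends to $1-E\max_kP(k_1=k\mid x_1,y_1)$, which is the Bayes rate. ∎

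### S5. Proof of Theorem 4

By Theorem 3, we may take $K=K_0$. Write $\sigma=\sigma(\cdot;\boldsymbol\eta_0)$ and $e_k(x,t)=\exp\{\mathrm it\alpha_k/\sigma(x)\}$.

**Step 1: the frequencies.** We record three facts.

(F1) Let $\mathcal V$ be a finite-dimensional space of bounded measurable real functions. Outside a countable set of $t$ depending on $\mathcal V$, an almost everywhere identity $\sum_ke_k(x,t)w_k(x)=0$ with $w_k\in\mathcal V+\mathrm i\mathcal V$ forces every $w_k=0$. This is Lemma 1, since $1/\sigma$ is nonconstant.

(F2) Let $M_1$ be the first index by which $K$ values $t_j$ with $\prod_k\varphi_k(t_j)\ne0$ have appeared. It is finite almost surely. Then the vectors $(\varphi_k(t_j)e_k(x,t_j))_{j\le M_1}$, $k\le K$, are linearly independent for almost every $x$.

To see this, form the determinant from those $K$ values. It is an exponential sum in $1/\sigma(x)$. By the strict rearrangement inequality, its largest frequency comes from exactly one permutation, whose coefficient is nonzero. The determinant thus vanishes for at most countably many values of $1/\sigma(x)$.

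(F3) The functions $\varphi_k(t)$, $\mathrm it\varphi_k(t)$ and $t\varphi_k'(t)$ are linearly independent over $\mathbb R$ on $(0,\infty)$.

Indeed, suppose that $c\varphi_k+\mathrm iat\varphi_k+bt\varphi_k'=0$. If $b=0$, then $a=c=0$, because $\varphi_k\ne0$ near zero. If $b\ne0$, then $\varphi_k(t)=Ct^{-c/b}e^{-\mathrm iat/b}$. Continuity at zero makes $F_k$ a point mass, contrary to C2.

Almost surely, $(t_j)_{j>M_1}$ is dense in $(0,\infty)$. Choose $M_0$ so that, for every $k$, the three functions in (F3) remain independent on $\{t_j:M_1<j\le M_0\}$. Let $M\ge M_0$. Then all $\rho_k>0$.

**Step 2: the Jacobian.** Let $\mathbf u_k(x;\boldsymbol\theta)$ be the conditional mean of $\mathbf z$ given $x$ and membership in subgroup $k$. Its $j$th coordinate is

$$\exp\Big[\frac{\mathrm it_j\{\alpha_{0k}+x^T(\boldsymbol\beta_0-\boldsymbol\beta)\}}{\sigma(x;\boldsymbol\eta)}\Big]\,\varphi_k\Big\{\frac{t_j\sigma(x)}{\sigma(x;\boldsymbol\eta)}\Big\}.$$

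By C5, $G(\boldsymbol\theta)=E\Psi(x,y;\boldsymbol\theta)$ is continuously differentiable near $\boldsymbol\theta_0$. The conditional mean of the vector of minors is

$$\sum_k\pi_k(x)(\mathbf u_k-\rho_k\mathbf v_k)\wedge\mathbf v_1\wedge\cdots\wedge\mathbf v_K.$$

At $\boldsymbol\theta_0$ we have $\mathbf u_k=\rho_k\mathbf v_k$, so $G(\boldsymbol\theta_0)=0$. The derivative of the last display at $\boldsymbol\theta_0$ in a direction $\dot{\boldsymbol\theta}$ is $-\mathbf d(x)\wedge\mathbf v_1\wedge\cdots\wedge\mathbf v_K$, where

$$d_j(x)=\sum_k\pi_k(x)e_k(x,t_j)\big\{\rho_k\dot\zeta_{kj}+\mathrm it_j\varphi_k(t_j)A_k(x)+t_j\varphi_k'(t_j)B(x)\big\},$$

with $A_k(x)=(\dot\alpha_k+x^T\dot{\boldsymbol\beta})/\sigma(x)$ and $B(x)=\dot{\boldsymbol\eta}^T\mathbf h(x)$.

Suppose that $\mathbf J\dot{\boldsymbol\theta}=0$ for every $L$. Polynomials are dense in $L^2(P_X)$, so this derivative vanishes almost everywhere. By (F2), $\mathbf d(x)=\sum_ka_k(x)\mathbf u_k(x;\boldsymbol\theta_0)$ for some real functions $a_k$.

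Let $\Delta(x)$ be the real Gram determinant of the vectors in (F2). It is bounded, and positive almost everywhere. Cramer's rule on the first $M_1$ coordinates shows that the functions $\Delta a_k$ lie in a finite-dimensional space of bounded functions. This space depends on the frequencies only through $t_1,\ldots,t_{M_1}$, and does not depend on $M$ or $\dot{\boldsymbol\theta}$. Enlarge it to a finite-dimensional space $\mathcal V$ that also contains $\Delta\pi_k$ and all possible functions $\Delta\pi_kA_k$ and $\Delta\pi_kB$.

Almost surely, no $t_j$ with $j>M_1$ is exceptional for $\mathcal V$ in (F1). Hence, for each $k$, each $M_1<j\le M$, and almost every $x$,

$$\pi_k(x)\big\{\rho_k\dot\zeta_{kj}+\mathrm it_j\varphi_k(t_j)A_k(x)+t_j\varphi_k'(t_j)B(x)\big\}=a_k(x)\varphi_k(t_j).$$

Thus $a_k=0$ where $\pi_k=0$. Where $\pi_k>0$, the real triple $(A_k,B,a_k/\pi_k)$ solves a linear system that does not depend on $x$. By the choice of $M_0$, this system has at most one solution. So the triple is constant almost everywhere on $\{\pi_k>0\}$.

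By analyticity, $A_k$ and $B$ are constant on $\mathcal X$. Condition C5(i) then gives $\dot{\boldsymbol\eta}=0$. Since $\sigma$ is not affine, it also gives $\dot\alpha_k=0$ and $\dot{\boldsymbol\beta}=0$.

We now have $a_k=\kappa_k\pi_k$ for real constants $\kappa_k$. For every $j\le M$,

$$\sum_k\pi_k(x)e_k(x,t_j)\{\rho_k\dot\zeta_{kj}-\kappa_k\varphi_k(t_j)\}=0\quad\text{almost everywhere}.$$

Almost surely, no $t_j$ is exceptional for the span of the $\pi_k$, so $\dot{\boldsymbol\zeta}_k=\kappa_k\boldsymbol\zeta_{0k}$. The derivative of $\|\boldsymbol\zeta_k\|^2-1$ must also vanish, which gives $\kappa_k=0$. Hence $\dot{\boldsymbol\theta}=0$.

The kernels of $\mathbf J$ decrease with $L$ in a finite-dimensional space and have trivial intersection. They are therefore trivial for all large $L$.

**Step 3: the limit law.** We follow the argument of Pakes and Pollard (1989). On a small ball around $\boldsymbol\theta_0$, and for any $0<a\le1$,

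$$\|\Psi(x,y;\boldsymbol\theta)-\Psi(x,y;\boldsymbol\theta')\|\le C\min\{1,(1+|y|)\|\boldsymbol\theta-\boldsymbol\theta'\|\}\le C(1+|y|)^a\|\boldsymbol\theta-\boldsymbol\theta'\|^a.$$

By C5(ii), we can choose $a$ with $E|y|^{2a}<\infty$. The $L^2$ bracketing numbers of this bounded class are then polynomial. A class with a finite bracketing entropy integral is Donsker (van der Vaart (1998), Theorem 19.5). Thus, on that ball,

$$\sup_{\boldsymbol\theta}\|\overline\Psi_n(\boldsymbol\theta)-G(\boldsymbol\theta)\|=O_p(n^{-1/2}). \tag{S.7}$$

By stochastic equicontinuity, every sequence $\boldsymbol\theta_n=\boldsymbol\theta_0+O_p(n^{-1/2})$ also satisfies

$$\overline\Psi_n(\boldsymbol\theta_n)=\overline\Psi_n(\boldsymbol\theta_0)+\mathbf J(\boldsymbol\theta_n-\boldsymbol\theta_0)+o_p(n^{-1/2}). \tag{S.8}$$

By Theorem 3, $\widehat{\boldsymbol\theta}$ is consistent. With probability tending to one, $\|\overline\Psi_n(\boldsymbol\theta_0)\|\le n^{-1/3}$, so $\check{\boldsymbol\theta}$ is consistent too. Full rank gives $\|G(\boldsymbol\theta)\|\ge c\|\boldsymbol\theta-\boldsymbol\theta_0\|$ near $\boldsymbol\theta_0$. Together with (S.7), this yields $\check{\boldsymbol\theta}-\boldsymbol\theta_0=O_p(n^{-1/3})$.

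With probability tending to one, the ball defining $\boldsymbol\theta^*$ therefore contains both $\boldsymbol\theta_0$ and

$$\boldsymbol\theta^\circ=\boldsymbol\theta_0-(\mathbf J^T\mathbf J)^{-1}\mathbf J^T\overline\Psi_n(\boldsymbol\theta_0).$$

Comparison with $\boldsymbol\theta_0$, using (S.7), gives $\boldsymbol\theta^*-\boldsymbol\theta_0=O_p(n^{-1/2})$. Comparison with $\boldsymbol\theta^\circ$, using (S.8) and the Pythagorean theorem, gives $\|\mathbf J(\boldsymbol\theta^*-\boldsymbol\theta^\circ)\|^2=o_p(n^{-1})$. The central limit theorem for $\overline\Psi_n(\boldsymbol\theta_0)$ completes the proof. ∎
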